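# The Limits of Tractable Query Answering under Minimal Policy Violations in DL Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of Controlled Query Evaluation under epistemic dependencies and the minimal policy violation (MPV) semantics. Marconi, Rieti and Rosati proved this semantics tractable for DL-Lite$_\mathcal R$ and left $\mathcal{EL}$ and $\mathcal{RL}$ open. We classify every $\mathcal{ALCHI}$ TBox in normal form. MPV-entailment is in PTIME if all conjunctive queries are UCQ-rewritable over consistent ABoxes. Otherwise it is $\Delta^p_2$-complete if the TBox is convex, and $\Delta^p_3$-complete if it is not. In particular, it is $\Delta^p_2$-complete for $\mathcal{EL}$ and $\mathcal{RL}$. For our hard policies, the GA and IGA semantics, which MPV is meant to approximate, lie in coNP in the convex case and in $\Pi^p_2$ in the other. Outside $\mathcal{ALCHI}$, rewritability is not necessary: we prove tractability for DL-Lite$_\mathcal R$ with transitive roles. This follows from a small-witness condition. Unless FPT = W[1], the condition is also necessary for all safe first-order TBoxes without constants or equality that have decidable query entailment. We also show by a four-fact example that MPV-entailment is not in general a sound approximation of GA-entailment.

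## 1 Introduction

In Controlled Query Evaluation (CQE), a *policy* determines which consequences of an ontology a user may learn. We consider policies made of *epistemic dependencies* (EDs) [4], which permit one query to be revealed only together with another. A set of entailed facts that complies with the policy is a *GA censor*. GA-entailment asks whether a query follows from every maximal GA censor, and IGA-entailment whether it follows from their intersection.

Marconi, Rieti and Rosati [14] showed that both problems are $\Pi^p_2$-complete in data complexity for DL-Lite$_\mathcal R$. They proposed instead to delete, round after round, all facts that occur in a *minimal policy violation* (MPV). In DL-Lite$_\mathcal R$ an MPV has bounded size, so this takes polynomial time. Other lightweight logics, such as $\mathcal{EL}$ and $\mathcal{RL}$, were left for future work.

**Example 1.** A health authority uses the axiom $\exists\mathsf{met}.\mathsf{Exp}\sqsubseteq\mathsf{Exp}$: whoever met an exposed person is exposed. The exposure of a minor may be revealed only with consent. Omitting the epistemic operators, this is the ED
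$$\mathsf{Minor}(x)\land\mathsf{Exp}(x)\to\mathsf{Consent}(x).$$
Let the ABox consist of $\mathsf{Minor}(a_0)$, $\mathsf{Exp}(a_n)$, and $\mathsf{met}(a_i,a_{i+1})$ for $i<n$. The whole ABox is an MPV, so $\mathsf{Exp}(a_n)$ is withheld.

Now require a clearance for jointly revealing the contacts of two people:
$$\mathsf{met}(x,x')\land\mathsf{met}(y,y')\to\mathsf{Ok}(x,y).$$
If one clearance along the chain is missing, the chain contains a smaller violation, and $\mathsf{Exp}(a_n)$ is disclosed. In a general contact network, the outcome thus depends on finding a path that avoids forbidden pairs, which is NP-complete [6]. ∎

We ask for which TBoxes the tractability result of [14] survives. Following Lutz and Wolter [13], we classify individual TBoxes. A TBox is *bounded* if all conjunctive queries are UCQ-rewritable over consistent ABoxes. Roughly, it is *convex* if it never implies a disjunction of $\mathcal{ELI}$ concepts without implying a disjunct. For $\mathcal{ALCHI}$ TBoxes in normal form, Theorem 1 gives the following data complexities.

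| TBox | MPV, arbitrary or full policies | GA and IGA, full policies | MPV and IGA, static policies |
|---|---|---|---|
| bounded | in PTIME | in coNP | in PTIME |
| convex, unbounded | $\Delta^p_2$-complete | in coNP | coNP-complete |
| not convex | $\Delta^p_3$-complete | in $\Pi^p_2$ | $\Pi^p_2$-complete |

Thus, unless P = NP, the result of [14] extends to no unbounded TBox of this class. For each such TBox there is even a policy on which MPV-entailment is harder than GA- and IGA-entailment, unless the polynomial hierarchy collapses. A policy is *static* if its head predicates occur neither in bodies nor in the TBox. There MPV and IGA coincide, so the lower bounds in the last column apply to every semantics that agrees with IGA on such policies.

Outside $\mathcal{ALCHI}$, boundedness is not the right criterion, because MPVs may use derived facts as shortcuts. Theorem 2 gives a sufficient condition for tractability. If FPT ≠ W[1], it is also necessary for all safe TBoxes without constants or equality that have decidable query entailment. Theorem 3 shows that DL-Lite$_\mathcal R$ with transitive roles satisfies the condition.

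We also correct two statements of [14]: the MPV censor need not be contained in the intersection of the maximal GA censors, and its definition and its algorithm can give different sets. Our results hold for both the definition and the algorithm.

The closest earlier results concern *relevance*, that is, whether a fact belongs to a minimal subset of the ABox entailing a query. Relevance is tractable in data complexity for UCQ-rewritable queries, and NP-hard for every DL that can express $\exists R.A\sqsubseteq A$ [1, 3]. CQE for $\mathcal{EL}_\bot$ with denial policies is studied in [12]. These are results about whole logics, and they involve no iterated deletion. We credit the techniques we borrow where we use them.

Sections 2 and 3 fix the notation and the framework. Section 4 proves the trichotomy, Section 5 treats first-order TBoxes, and Section 6 concludes.

## 2 Preliminaries

Predicates are concept names or role names. A *basic role* is a role name or its inverse, and we identify $R^-(b,a)$ with $R(a,b)$. A *TBox* $\mathcal T$ is a finite satisfiable set of first-order sentences without constants, function symbols or equality. An *ABox* is a finite set of facts, and $N+\alpha$ denotes $N\cup\{\alpha\}$. We use the usual abbreviations CQ, BCQ, UCQ and BUCQ. Since there is no equality, we may assume unique names.

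With $\mathcal T$ fixed, an ABox $M$ is *consistent* if $\mathcal T\cup M$ has a model, and $M$ *entails* $q$ if $\mathcal T\cup M\models q$. The *closure* $\mathsf{cl}(M)$ is the set of entailed facts over the constants of $M$. An *image* of $q$ in $M$ is a minimal subset of $M$ that entails $q$. We use two standard properties.

- **(H)** Let $h$ map constants to constants, with $h(M)\subseteq M'$. If $M'$ is consistent, so is $M$. If $M$ entails $q$, then $M'$ entails $h(q)$.
- **(F)** Call a predicate *fresh* if it does not occur in $\mathcal T$. A model of $\mathcal T\cup M$ remains a model when a fresh predicate is reinterpreted exactly as in $M$.

A TBox is *bounded* if, for each BCQ, the images in consistent ABoxes have bounded size. By (H), this says that each BCQ has a UCQ rewriting that is correct on consistent ABoxes.

An $\mathcal{ALCHI}$ TBox is in *normal form* if its axioms have the shapes
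$$A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad A\sqsubseteq\exists R.B,\qquad A\sqsubseteq\forall R.B,\qquad R\sqsubseteq R',$$
with concept names $A,B,A_i,B_j$, basic roles $R,R'$, and $k,l\ge0$. Note that $\exists R.A\sqsubseteq B$ is equivalent to $A\sqsubseteq\forall R^-.B$. We write $\sqsubseteq^*$ for the closure of the role inclusions under reflexivity, transitivity and inverses.

Such a TBox is *convex* if $\mathcal T\models\sqcap Y\sqsubseteq C_1\sqcup\dots\sqcup C_m$ implies $\mathcal T\models\sqcap Y\sqsubseteq C_i$ for some $i$. Here $Y$ ranges over sets of concept names of $\mathcal T$, $m\geq1$, and the $C_i$ range over $\mathcal{ELI}$ concepts in the signature of $\mathcal T$. Every Horn TBox is convex.

In $\mathcal{ALCHI}$, a consistent ABox entails $R'(a,b)$ iff it contains some $R(a,b)$ with $R\sqsubseteq^*R'$. Models are closed under disjoint union, which gives a third property.

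- **(L)** Let $M_1\cup M_2$ be consistent, where $M_2$ mentions neither $s$ nor a constant of $M_1$. For a connected constant-free CQ $p(x)$, the ABox $M_1\cup M_2$ entails $p(s)$ iff $M_1$ does.

All complexity statements concern data complexity, with consistent input ABoxes. BUCQ entailment in $\mathcal{ALCHI}$ is in coNP [7].

For a set $\Phi\subseteq\{0,1\}^n$ of assignments to variables $\xi_1,\dots,\xi_n$, let $\max\Phi$ be its lexicographically greatest member, or $0^n$ if $\Phi=\emptyset$. By Krentel's theorems [9, 10], deciding a given bit of $\max\Phi$ is

- $\Delta^p_2$-complete when $\Phi$ is given as the set of models of a CNF;
- $\Delta^p_3$-complete when $\Phi=\{\nu\mid\forall\vec\eta\,\psi(\nu,\vec\eta)\}$ for a given 3-DNF $\psi$.

These normal forms are obtained by the usual auxiliary variables, appended to $\vec\xi$ in the first case and to $\vec\eta$ in the second. Deciding $\Phi=\emptyset$ is coNP-complete and $\Pi^p_2$-complete, respectively.

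## 3 CQE Framework

An ED is a sentence $\forall\vec x\,(\mathrm Kq_b\to\mathrm Kq_h)$, where the body $q_b$ and the head $q_h$ are CQs and each free variable of $q_h$ is free in $q_b$. The head may be $\bot$. We abbreviate the ED as $q_b\to q_h$. An *instance* of it replaces the free variables by constants.

A *policy* is a finite set of EDs. It is *full* if no head has an existential variable. It is *static* if no head predicate occurs in a body or in $\mathcal T$.

A *CQE instance* is a triple $\langle\mathcal T,\mathcal P,\mathcal A\rangle$ of a TBox, a policy and a consistent ABox. A *GA censor* is a subset of $\mathsf{cl}(\mathcal A)$ that entails the head of every ED instance whose body it entails. Maximal GA censors are called *optimal*. A BUCQ is *GA-entailed* if each optimal GA censor entails it, and *IGA-entailed* if their intersection does. The intersection of an empty family is taken to be $\mathsf{cl}(\mathcal A)$.

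**Definition 1 (MPV [14]).** Let $X\subseteq\mathsf{cl}(\mathcal A)$. A set $S\subseteq\mathsf{cl}(\mathcal A)$ is an *$X$-violation* if $S$ entails the body of an ED instance whose head is not entailed by $X$. An *MPV w.r.t. $X$* is a minimal $X$-violation, and $V(X)$ is the union of all these MPVs.

Starting from $X_0=\mathsf{cl}(\mathcal A)$, consider the two recurrences
$$X_{r+1}=\mathsf{cl}(\mathcal A)\setminus V(X_r)\qquad\text{and}\qquad X_{r+1}=X_r\setminus V(X_r).$$
The first is Definition 6 of [14], and the second is what Algorithm 3 of [14] computes. In either case, the *MPV censor* is $X_{|\mathsf{cl}(\mathcal A)|}$, and a query is *MPV-entailed* if this set entails it.

The recurrences can differ, because an MPV may cease to be minimal in a later round. On Example 1 of [14], the first returns $\{\mathsf{affBy}(\mathsf{ann},\mathsf d),\mathsf{Dis}(\mathsf d)\}$ and the second returns $\{\mathsf{Dis}(\mathsf d)\}$. Everything below holds for both.

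**Example 2.** Let $\mathcal T=\emptyset$ and $\mathcal A=\{A(c),B(c),C(c),D(c)\}$, and take the policy
$$A(x)\land B(x)\to D(x),\qquad B(x)\to C(x),\qquad C(x)\land D(x)\to\bot.$$
The only MPV w.r.t. $X_0$ is $\{C(c),D(c)\}$. In each later round the MPVs are $\{C(c),D(c)\}$ and $\{B(c)\}$. Hence the MPV censor is $\{A(c)\}$.

However, $\{B(c),C(c)\}$ is an optimal GA censor. So $A(c)$ is MPV-entailed but neither GA- nor IGA-entailed, contrary to Theorem 4 of [14]. The last step of its proof treats an image of a violated body as an MPV. Here the image $\{A(c),B(c)\}$ properly contains a violation of another ED. ∎

Our hardness proofs use this effect: a new small violation protects the other facts of a larger one.

**Lemma 1.** (i) A fact $\alpha\in\mathsf{cl}(\mathcal A)$ is in $V(X)$ iff there is $N\subseteq\mathsf{cl}(\mathcal A)$ such that $N+\alpha$ is an $X$-violation and $N$ is not. (ii) If $\alpha\in V(X_r)$, then $X_{r+1}$ does not entail $\alpha$.

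*Proof.* (i) If $\alpha$ lies in an MPV $S$, take $N=S\setminus\{\alpha\}$. Conversely, violations are closed under supersets, so every MPV inside $N+\alpha$ contains $\alpha$.

(ii) Take $N$ as in (i). If $X_{r+1}$ entailed $\alpha$, then $N\cup X_{r+1}$ would be an $X_r$-violation. An MPV inside it is not contained in $N$, so it meets $X_{r+1}$. But $X_{r+1}$ is disjoint from $V(X_r)$. □

**Lemma 2.** Let $\ell=1$ if BUCQ entailment for $\mathcal T$ is in PTIME, and $\ell=2$ if it is in coNP.

1. MPV-entailment is in $\Delta^p_{\ell+1}$.
2. For static policies, the MPV censor is $\mathsf{cl}(\mathcal A)\setminus V(X_0)$ and equals the intersection of the optimal GA censors. Entailment from it is in $\Pi^p_\ell$.
3. For full policies and $\mathcal{ALCHI}$ TBoxes, GA- and IGA-entailment are in $\Pi^p_\ell$.

*Proof.* By symmetry, it suffices to consider ED instances over the constants of $\mathcal A$ and $\mathcal P$ and a fixed number of further constants. There are polynomially many. With an entailment oracle we can thus compute $\mathsf{cl}(\mathcal A)$ and recognize violations and GA censors in polynomial time.

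(1) By Lemma 1(i), membership in $V(X)$ is in $\Sigma^p_\ell$. The MPV censor is computed with polynomially many such tests.

(2) Let $H$ be the set of facts of $\mathcal A$ with a head predicate. By (F), these facts lie in no MPV, and they alone determine which heads are entailed. So all $X_r$ contain $H$ and have the same violations. This gives the formula for the MPV censor.

Adding $H$ to a GA censor gives a GA censor, and a superset of $H$ is a GA censor iff it is not a violation. Hence the optimal GA censors are the maximal non-violations. By Lemma 1(i), one of them omits $\alpha$ iff $\alpha\in V(X_0)$. To certify non-entailment, guess facts of $V(X_0)$ together with their sets $N$, and check that the remaining facts do not entail the query.

(3) We argue as for full dependencies in databases [16]. Given $C\subseteq\mathsf{cl}(\mathcal A)$, repeatedly add a non-entailed head atom of an instance whose body is entailed. Fail if this atom is $\bot$ or lies outside $\mathsf{cl}(\mathcal A)$. Every GA censor containing $C$ entails all selected atoms. Moreover, in $\mathcal{ALCHI}$ an entailed fact with a constant outside $\mathcal A$ follows from $\mathcal T$ alone, so it is never selected. Thus $C$ extends to a GA censor iff the process does not fail.

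Optimality can therefore be tested in polynomial time with the oracle. To certify non-entailment, guess one optimal GA censor for GA, and at most $|\mathsf{cl}(\mathcal A)|$ of them for IGA. □

## 4 MPV-Entailment over $\mathcal{ALCHI}$ TBoxes

Throughout this section, $\mathcal T$ is an $\mathcal{ALCHI}$ TBox in normal form. We say that MPV-entailment for $\mathcal T$ is *complete* for a class if it belongs to the class for every policy and BUCQ, and is hard for some fixed policy and BUCQ.

We first show how the rounds of the MPV censor simulate adaptive oracle calls, given a gadget for a single call. We then construct gadgets for every unbounded TBox.

### 4.1 Simulating Adaptive Queries

Fix a finite signature $\Sigma$ containing that of $\mathcal T$, a concept name $A\in\Sigma$, and a connected constant-free CQ $p(x)$ over $\Sigma$. A set of facts *uses* a constant if the constant occurs in one of its role facts over $\Sigma$.

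**Definition 2 (Gadget).** Let $W$ be a consistent ABox over $\Sigma$ with constants $s,t$ and $A(t)\in W$. Let $\lambda$ label each constant of $W$ with a set of literals over $\xi_1,\dots,\xi_n$. Call $N\subseteq\mathsf{cl}(W)$ *critical* if $N+A(t)$ entails $p(s)$ and $N$ does not. Then $(W,s,t,\lambda)$ is a *gadget for* $\Phi\subseteq\{0,1\}^n$ if, for all assignments $\nu$,
$$\nu\in\Phi\iff\text{some critical }N\text{ uses only constants }u\text{ with }\nu\models\lambda(u).$$

**Lemma 3.** There are a full policy $\mathcal P$ and a static policy $\mathcal P'$, depending only on $\Sigma$, $A$ and $p$, with the following properties. From a gadget for $\Phi$ one can compute in polynomial time:

1. an ABox with constants $t_1,\dots,t_n$ such that, under $\mathcal P$, the fact $A(t_i)$ is MPV-entailed iff the $i$-th bit of $\max\Phi$ is $0$;
2. an ABox such that, under $\mathcal P'$, the fact $A(t)$ is MPV-entailed iff $\Phi=\emptyset$.

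*Proof.* (1) Take predicates $\mathsf{Ok},\mathsf{Next},\mathsf{Tick},\mathsf{Root},\mathsf{Ctl}$ outside $\Sigma$. The policy $\mathcal P$ is
$$\begin{aligned}
\tau_1:\quad& R(x,x')\land R'(y,y')\to\mathsf{Ok}(x,y)\qquad\text{for all basic roles }R,R'\text{ over }\Sigma,\\
\tau_2:\quad& \mathsf{Next}(x,y)\land\mathsf{Tick}(y)\to\mathsf{Tick}(x),\\
\tau_3:\quad& \mathsf{Root}(x)\land p(x)\to\mathsf{Tick}(x),\\
\tau_4:\quad& \mathsf{Ok}(x,x)\land\mathsf{Ctl}(x,y)\to A(y).
\end{aligned}$$
Intuitively, $\tau_1$ forbids pairs of constants and $\tau_2$ runs a clock. When the clock reaches a gadget, $\tau_3$ starts an oracle call. Finally, $\tau_4$ passes the answer on to the later gadgets.

Take disjoint copies $(W_i,s_i,t_i,\lambda)$ of the gadget for $1\le i\le n$. Take constants $c_0,\dots,c_{2n}$, where $c_{2i}=s_i$ for $i\ge1$ and the others are new. The ABox $\mathcal A$ consists of all $W_i$ and the following facts:

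- $\mathsf{Root}(s_i)$ for $1\le i\le n$;
- $\mathsf{Next}(c_{k-1},c_k)$ and $\mathsf{Tick}(c_k)$ for $1\le k\le2n$;
- $\mathsf{Ctl}(u,t_j)$ whenever $u$ is in $W_i$, $j<i$ and $\neg\xi_j\in\lambda(u)$;
- $\mathsf{Ok}(u,v)$ for all constants $u,v$ of the copies, except when both lie in one $W_i$ and $\lambda(u)\cup\lambda(v)\cup\{\xi_i\}$ contains complementary literals.

This ABox is consistent, by disjoint union of models and (F). Let $\beta=\max\Phi$. By lexicographic maximality,
$$\beta_i=1\iff\text{some }\nu\in\Phi\text{ has }\nu_i=1\text{ and }\nu_j\ge\beta_j\text{ for all }j<i.\tag{$*$}$$
We prove the following by induction on $r$.

- **(a)** $\mathsf{Tick}(c_k)\in X_r$ iff $k>r$.
- **(b)** If $\beta_i=1$ and $r>2i$, then $X_r$ does not entail $A(t_i)$. Otherwise $A(t_i)\in X_r$.
- **(c)** An $\mathsf{Ok}$-fact of $\mathcal A$ is missing from $X_r$ iff it has the form $\mathsf{Ok}(u,u)$ and there is $j$ with $\mathsf{Ctl}(u,t_j)\in\mathcal A$, $\beta_j=1$ and $r>2j+1$.

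The case $r=0$ is immediate. For the step, we show that, among the facts of $\mathcal A$ covered by (a)–(c), $V(X_r)$ contains exactly those claimed to be missing from $X_{r+1}$. These sets grow with $r$. Together with Lemma 1(ii), this proves the step for both recurrences.

The predicate $\mathsf{Tick}$ occurs only in the body of $\tau_2$. Neither fact of the pair $\{\mathsf{Next}(c_{k-1},c_k),\mathsf{Tick}(c_k)\}$ entails a body on its own. Hence $\mathsf{Tick}(c_k)\in V(X_r)$ iff $\mathsf{Tick}(c_{k-1})\notin X_r$, that is, iff $k\le r+1$.

Likewise, $\mathsf{Ok}$ occurs only in the body of $\tau_4$. So an $\mathsf{Ok}$-fact is in $V(X_r)$ iff it is $\mathsf{Ok}(u,u)$ and $X_r$ does not entail $A(t_j)$ for some $\mathsf{Ctl}(u,t_j)\in\mathcal A$. By (b), the latter means $\beta_j=1$ and $r>2j$, as required.

It remains to show that $A(t_i)\in V(X_r)$ iff $\beta_i=1$ and $r\ge2i$.

(⇒) Let $N+A(t_i)$ be an $X_r$-violation while $N$ is not. By (F), (L) and the description of entailed role facts, adding $A(t_i)$ can affect only one body instance, namely $\mathsf{Root}(s_i)\land p(s_i)$. Thus $\mathsf{Tick}(s_i)\notin X_r$, which gives $r\ge2i$. Moreover, $N_i=N\cap\mathsf{cl}(W_i)$ is critical.

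Let $\Lambda$ be the union of the labels of the constants used by $N_i$. Since $N$ does not violate $\tau_1$, we have $\mathsf{Ok}(u,v)\in X_r$ for all such constants $u,v$. Hence $\Lambda\cup\{\xi_i\}$ has no complementary literals. If $j<i$ and $\beta_j=1$, then $r>2j+1$, so (c) gives $\neg\xi_j\notin\Lambda$. Some assignment $\nu$ therefore satisfies $\Lambda$, $\xi_i$ and all these $\xi_j$. By Definition 2, $\nu\in\Phi$, and $(*)$ gives $\beta_i=1$.

(⇐) As $\beta_i=1$, we have $\beta\in\Phi$. Choose a critical $N_i\subseteq\mathsf{cl}(W_i)$ that uses only constants whose labels are true under $\beta$. For any two such constants, $\mathsf{Ok}(u,v)$ is in $\mathcal A$. It is also in $X_r$ by (c), because for such $u$ the fact $\mathsf{Ctl}(u,t_j)$ is present only if $\beta_j=0$. So $N=N_i+\mathsf{Root}(s_i)$ is not an $X_r$-violation. By (a), $N+A(t_i)$ violates $\tau_3$.

This completes the induction. As $|\mathsf{cl}(\mathcal A)|>2n$, statement (1) follows from (b).

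(2) Let $\mathcal P'$ consist of $\tau_1$ and $\mathsf{Root}(x)\land p(x)\to\bot$. Extend $W$ by $\mathsf{Root}(s)$ and by all $\mathsf{Ok}(u,v)$ such that $\lambda(u)\cup\lambda(v)$ has no complementary literals. As above, $A(t)\in V(X_0)$ iff the constants used by some critical set have jointly satisfiable labels. This holds iff $\Phi\neq\emptyset$. Lemmas 1(ii) and 2(2) conclude the proof. □

### 4.2 Convex TBoxes

A *type* is the set of concept names of $\mathcal T$ that hold at some element of some model of $\mathcal T$. A *typing* of an ABox $M$ assigns a type $\theta(a)$ to each constant $a$. It must include in $\theta(a)$ the names of $\mathcal T$ asserted for $a$, and satisfy:

- **(P)** if $R(a,b)\in M$, $R\sqsubseteq^*R'$, $A\sqsubseteq\forall R'.B\in\mathcal T$ and $A\in\theta(a)$, then $B\in\theta(b)$.

Every model of $\mathcal T\cup M$ induces a typing. Conversely, given $\theta$, choose for each $a$ a model of $\mathcal T$ with an element of type $\theta(a)$, and name that element $a$. Take the disjoint union of these models and add the facts of $M$, closed under $\sqsubseteq^*$. By (P), this *glued* interpretation is a model of $\mathcal T\cup M$. So $M$ is consistent iff it has a typing. For a name $B$ of $\mathcal T$, it entails $B(a)$ iff $B\in\theta(a)$ for all its typings.

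For convex TBoxes, the entailed names can be found by *propagation*. Start with the asserted names. Then repeatedly add to $\theta(a)$ the names implied by $\sqcap\theta(a)$, and add the names required by (P). The next lemma is a variant of results in [13]; we give the proof for our normal form.

**Lemma 4.** Let $\mathcal T$ be convex and $M$ consistent. Propagation computes exactly the entailed concept names. If $M$ entails a BUCQ whose disjuncts have at most $k$ atoms, then so does the restriction of $\mathsf{cl}(M)$ to some set of at most $2k$ constants. In particular, BUCQ entailment is in PTIME.

*Proof.* Let $Y$ be a satisfiable set of names. By convexity and compactness, some element of some model satisfies $Y$ and only those $\mathcal{ELI}$ concepts that $\sqcap Y$ implies. In particular, the names implied by $\sqcap Y$ form a type. Propagation adds only entailed names, so it ends in a typing $\theta_M$. This proves the first claim.

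Unravel the above model from the chosen element into a tree model $U_Y$, in which each edge carries one basic role and its superroles. Every finite rooted subtree of $U_Y$ is described by an $\mathcal{ELI}$ concept implied by $\sqcap Y$.

Glue the models $U_{\theta_M(a)}$. Some disjunct of the query has a match in the result, and this match meets the trees of at most $2k$ constants. Let $M_0$ be the restriction of $\mathsf{cl}(M)$ to these constants. The matched part maps homomorphically into every model of $\mathcal T\cup M_0$, fixing the constants. So $M_0$ entails the query.

Over the predicates of $\mathcal T$ and of a fixed query, there are finitely many such $M_0$ up to renaming. They can be tabulated, which gives the PTIME bound. □

Large images are not enough for a gadget, since derived facts may replace parts of them. We need a single fact whose influence travels far.

**Lemma 5.** Let $\mathcal T$ be convex and unbounded. For each $k\ge1$ there are an ABox $N_k$ and concept names $A,B$, all in the signature of $\mathcal T$, and constants $s_k,t_k$ at distance $k$ in $N_k$, such that $N_k+A(t_k)$ is consistent and entails $B(s_k)$, while $N_k$ does not entail $B(s_k)$.

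*Proof.* We use tree-shaped ABoxes, as in [2]. If the images of concept facts had bounded size, every fact of a closure would follow from boundedly many facts of the ABox. By Lemma 4, $\mathcal T$ would be bounded. So there is an arbitrarily large consistent image $M_0$ of some fact $B(s)$.

Unravel $M_0$ from $s$ into a tree-shaped ABox, following role facts in both directions. By induction on propagation, a name derived at a constant of $M_0$ is derived at each of its copies. Hence a finite part of the unravelling entails $B(s)$. Let $M$ be a minimal such part. By (H), $M$ is consistent and projects onto a subset of $M_0$ that entails $B(s)$. Thus $|M|\ge|M_0|$. By (L), $M$ is a tree rooted at $s$.

Fix a run of propagation on $M$. If a node never passed a new name to its parent, we could delete its subtree and the connecting edge without affecting the rest of the run. By minimality, each node therefore has at most as many children as $\mathcal T$ has concept names. For large $M_0$, some node $t$ at depth $k$ has a child.

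Delete all facts that mention a proper descendant of $t$. The result no longer entails $B(s)$. If we add all facts $A(t)$ with $A\in\theta_M(t)$, the run can be replayed on the remaining nodes, so $B(s)$ is entailed again. Add these facts one at a time, and let $N_k$ be the last ABox that does not entail $B(s)$. All these ABoxes lie within $\mathsf{cl}(M)$, so they are consistent. □

The ABoxes $N_k$ may be exponentially large. We compress them into the product of a path with two copies of the set of types. This adapts a construction used for first-order definable constraint satisfaction problems [11].

**Lemma 6.** Let $\mathcal T$ be convex and unbounded. There are $\Sigma$, $A$ and $p$ for which a gadget for the set of models of a given CNF can be computed in polynomial time.

*Proof.* For each $k$, choose a typing $\theta_k$ of $N_k+A(t_k)$ and a typing $\theta'_k$ of $N_k$ with $B\notin\theta'_k(s_k)$. The tuple
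$$\bigl(A,\ B,\ \theta_k(s_k),\ \theta'_k(s_k),\ \theta_k(t_k),\ \theta'_k(t_k)\bigr)$$
takes finitely many values. Fix a value $(A,B,\sigma,\sigma',\rho,\rho')$ that occurs for infinitely many $k$. Let $\Sigma$ be the signature of $\mathcal T$, and let $p(x)=B(x)$.

Let the CNF have nonempty clauses $\gamma_1,\dots,\gamma_{m-1}$. Our constants are the tuples $(d,\omega,\omega',\Lambda)$, where $0\le d\le m$ is the *level* and $\omega,\omega'$ are types. The component $\Lambda$ is the label. It is empty for $d\in\{0,m\}$, and otherwise consists of one literal of $\gamma_d$.

Let $W^0$ contain each $\Sigma$-fact over these constants that meets two conditions:

- the projections onto $\omega$ and onto $\omega'$ are both typings of this fact;
- if it is a role fact, the levels of its arguments differ by at most one.

Put $s=(0,\sigma,\sigma',\emptyset)$, $t=(m,\rho,\rho',\emptyset)$ and $W=W^0+A(t)$. This ABox has polynomial size. As $A\in\rho$, the first projection is a typing of $W$, so $W$ is consistent. The second is a typing of $W^0$ and $B\notin\sigma'$, so $W^0$ does not entail $B(s)$.

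Suppose $\nu$ satisfies the CNF. Choose for each level $d$ a label $\Lambda_d$ true under $\nu$. Take $k\ge m$ for which the fixed value occurs, and define on the constants of $N_k$
$$h(a)=(d,\theta_k(a),\theta'_k(a),\Lambda_d),\qquad d=\min\{m,\operatorname{dist}(s_k,a)\}.$$
Then $h(N_k)\subseteq W^0$, $h(s_k)=s$ and $h(t_k)=t$. By (H), $h(N_k)+A(t)$ entails $B(s)$. So $h(N_k)$ is critical, and its labels are true under $\nu$.

Conversely, let $N\subseteq\mathsf{cl}(W)$ be critical. By (L), the role facts of $N$ connect $s$ to $t$. Role facts of $\mathsf{cl}(W)$ also change the level by at most one, so $N$ uses a constant on every level. An assignment satisfying the labels of these constants satisfies every clause. □

### 4.3 Non-Convex TBoxes

When convexity fails, a disjunction implied by the TBox can serve as a universally quantified variable. This idea comes from the coNP-hardness proofs in [15, 13]. We combine it with a fresh conjunct in the query, as in [1, Prop. 3.8].

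**Lemma 7.** Suppose $\mathcal T$ is not convex. There are $\Sigma$, $A$ and $p$ for which a gadget for $\{\nu\mid\forall\vec\eta\,\psi(\nu,\vec\eta)\}$ can be computed in polynomial time from a 3-DNF $\psi$. Moreover, $\mathcal T$ is unbounded.

*Proof.* Take a counterexample $\mathcal T\models\sqcap Y\sqsubseteq C_1\sqcup\dots\sqcup C_m$ to convexity from which no disjunct can be dropped. Then $m\ge2$. For each $i$, some model $\mathcal I_i$ has a distinguished element that satisfies $Y$ and $C_i$ but no other $C_j$.

Let $\Sigma$ extend the signature of $\mathcal T$ by fresh predicates $A$, $E$ and $E_{i,h}$, for $1\le i\le m$ and $1\le h\le3$. Reading $\mathcal{ELI}$ concepts as CQs, put
$$p(x)=A(x)\land\exists z\Bigl(E(x,z)\land\bigwedge_{i,h}\exists w\,\bigl(E_{i,h}(z,w)\land C_i(w)\bigr)\Bigr).$$

We set $t=s$. The ABox $W$ contains $A(s)$ and the following facts.

- Each variable $v$ of $\vec\eta$ is a constant, with facts $B(v)$ for all $B\in Y$.
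- For each $i$, a tree-shaped ABox on new constants spells out $C_i$ at its root $d_i$.
- Let $\delta$ be a term of $\psi$ whose $\vec\eta$-literals have the variables $v_1,\dots,v_g$, where $g\le3$. Consider each choice of indices $i_1,\dots,i_g$ with $i_h=1$ for the positive literals and $i_h\ge2$ for the negative ones. For it, take a new constant $z$ with the facts $E(s,z)$, the facts $E_{i_h,h}(z,v_h)$ for $h\le g$, and the facts $E_{i,h}(z,d_i)$ for all other pairs $(i,h)$.

The label of $z$ is the set of $\vec\xi$-literals of its term. All other labels are empty.

For an assignment $\mu$ to $\vec\eta$, build a model $\mathcal J_\mu$ of $\mathcal T\cup W$ by disjoint union. Interpret each true $v$ as the distinguished element of a copy of $\mathcal I_1$, and each false $v$ as that of a copy of $\mathcal I_2$. Use separate models for the trees at the $d_i$ and for the remaining constants. Interpret the fresh predicates as in $W$. In particular, $W$ is consistent.

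Suppose $\psi(\nu,\vec\eta)$ is valid. Obtain $N$ from $W$ by deleting $A(s)$ and all facts that mention a constant whose label is false under $\nu$. Then $N$ does not entail $p(s)$, by (F). In any model of $\mathcal T\cup(N+A(s))$, call $v$ true iff it satisfies $C_1$. Every false $v$ satisfies some $C_i$ with $i\ge2$. Some term holds under $\nu$ and this assignment, and one of its constants $z$ gives a match of $p(s)$. So $N$ is critical.

Conversely, let $N\subseteq\mathsf{cl}(W)$ be critical, and let $\nu$ satisfy the labels of the constants it uses. Given $\mu$, reinterpret $E$ in $\mathcal J_\mu$ as in $N$. The result is a model of $\mathcal T\cup(N+A(s))$, so $p(s)$ is matched through some $z$ with $E(s,z)\in N$. The $\vec\xi$-literals of the term of $z$ are true under $\nu$. Each $v_h$ satisfies $C_{i_h}$ in $\mathcal J_\mu$, so the $\vec\eta$-literals are true under $\mu$. Hence $\psi(\nu,\vec\eta)$ is valid.

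Finally, apply the construction to
$$\eta_1\lor(\neg\eta_1\land\eta_2)\lor\dots\lor(\neg\eta_{e-1}\land\eta_e)\lor\neg\eta_e.$$
This formula is valid, and no term can be dropped. By the previous paragraph, every image of $p(s)$ in $W$ has an $E$-fact for each of the $e+1$ terms. So $\mathcal T$ is unbounded. □

### 4.4 The Trichotomy

**Theorem 1.** Let $\mathcal T$ be an $\mathcal{ALCHI}$ TBox in normal form. Exactly one of the following holds, in data complexity.

1. $\mathcal T$ is bounded, and MPV-entailment for $\mathcal T$ is in PTIME.
2. $\mathcal T$ is convex and unbounded, and MPV-entailment for $\mathcal T$ is $\Delta^p_2$-complete.
3. $\mathcal T$ is not convex, and MPV-entailment for $\mathcal T$ is $\Delta^p_3$-complete.

Hardness holds for a full policy and a query consisting of one fact. For full policies, GA- and IGA-entailment are in coNP in cases 1 and 2, and in $\Pi^p_2$ in case 3. For static policies, MPV- and IGA-entailment coincide, and they are coNP-complete in case 2 and $\Pi^p_2$-complete in case 3.

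*Proof.* Bounded TBoxes are convex by Lemma 7, so the three cases form a partition.

In case 1, BUCQ entailment is in PTIME by Lemma 4. Every MPV is an image of a body instance and thus has bounded size. So, as in [14], each round can enumerate the MPVs in polynomial time. The other upper bounds, and the coincidence for static policies, follow from Lemmas 2 and 4.

For hardness, apply Lemma 3 to the gadgets of Lemma 6 or Lemma 7, and reduce from the problems listed in Section 2. Renaming the relevant constant $t_i$ or $t$ makes the query fixed. The classes $\Delta^p_2$ and $\Delta^p_3$ are closed under complement. □

**Corollary 1.** For $\mathcal{EL}$ and for $\mathcal{RL}$, MPV-entailment of BUCQs is $\Delta^p_2$-complete in data complexity. Hardness holds for the TBox $\{\exists R.A\sqsubseteq A\}$ and a full policy.

*Proof.* This TBox belongs to both logics, and its normal form $\{A\sqsubseteq\forall R^-.A\}$ is convex and unbounded. BUCQ entailment is in PTIME for $\mathcal{EL}$ (see [13]) and for $\mathcal{RL}$, which translates into Datalog. So the upper bound follows from the proof of Lemma 2(1), which applies to any fixed TBox. □

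## 5 MPV-Entailment over First-Order TBoxes

We now return to arbitrary TBoxes in the sense of Section 2. To compute $V(X)$, it is enough that each of its facts lies in *some* small MPV.

**Definition 3 (Small witnesses).** Let $Q$ be a finite set of constant-free CQs. A *$Q$-family* is a finite set $F$ of BCQs, each obtained from a member of $Q$ by replacing its free variables with constants. An ABox *triggers* $F$ if it entails some member of $F$.

The TBox $\mathcal T$ has *small witnesses* if for each $Q$ there is a number $b$ with the following property. For every consistent $M=\mathsf{cl}(M)$ and every $Q$-family $F$, each fact in a minimal triggering subset of $M$ lies in such a subset of size at most $b$.

Call $\mathcal T$ *safe* if its models remain models after adding an element that belongs to no predicate. This holds for DL-Lite$_\mathcal R$, for transitivity and role chains, and for disjunctive existential rules whose universal variables all occur in the body. If $\mathcal T$ is safe and a consistent ABox entails a BCQ, every constant of the query occurs in the ABox. Otherwise that constant could denote the added element.

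The lower bound below follows the method of characterizing tractability through a parameterized reduction from Clique, as in [8].

**Theorem 2.** Let $\mathcal T$ be a first-order TBox without constants or equality.

1. If $\mathcal T$ has small witnesses, MPV-entailment is in PTIME for every policy and every BCQ.
2. Suppose $\mathcal T$ is safe, BCQ entailment (including that of $\bot$) is decidable for $\mathcal T$, and $\mathcal T$ does not have small witnesses. Unless FPT = W[1], MPV-entailment is not in PTIME for some static policy and some query consisting of one fact.

*Proof.* (1) Entailment of a query of fixed shape from boundedly many facts can be read from a finite table.

We first compute closures. Let $X$ be consistent and $F=\mathsf{cl}(X)\setminus X\neq\emptyset$. Then $F$ is a family of atomic queries over the signature of $\mathcal T$, and $X$ triggers it. Either $\emptyset$ triggers $F$, or some $\alpha\in X$ lies in a minimal triggering set. In the second case, $\alpha$ lies in a minimal triggering set $S\subseteq\mathsf{cl}(X)$ of bounded size. A fact of $F$ triggers $F$ by itself, so $S$ contains none, and $S\subseteq X$. In both cases a new fact follows from boundedly many facts of $X$. Repeating this search computes $\mathsf{cl}(X)$ in polynomial time.

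By Definition 3, an entailed BCQ of fixed shape follows from a bounded subset of the closure. So entailment of bodies, of heads and of the given query is in PTIME.

Finally, the $X$-violations are the sets that trigger the family of those body instances whose heads $X$ does not entail. As in Lemma 2, polynomially many instances suffice. Thus $V(X)$ is the union of the MPVs of size at most some constant $b$, and each round takes polynomial time.

(2) Let Definition 3 fail for $Q$, and let $\Sigma$ be the signature of $\mathcal T$ and $Q$. For each $k$ there are a consistent $M=\mathsf{cl}(M)$ over $\Sigma$, a $Q$-family $F$ and a fact $\alpha$ such that:

- $M$ has at least $k+2$ constants;
- $\alpha$ lies in a minimal triggering subset of $M$;
- every such subset containing $\alpha$ mentions all constants of $M$.

Indeed, take a counterexample to Definition 3 for $b=|\Sigma|(k+1)^2$. Minimal triggering sets consist of $\Sigma$-facts, so those containing $\alpha$ have at least $k+2$ constants. Choose one with the fewest constants, and let $M$ be its closure. By decidability, such a triple $(M,F,\alpha)$ can be found from $k$ by exhaustive search.

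The policy uses new head predicates and has two kinds of EDs:
$$\gamma\land\delta\to\mathsf{Ok}(x,y),\qquad q(x_1,\dots,x_r)\to\exists z\,\Bigl(D_q(z)\land\bigwedge_{i\le r}E_i(z,x_i)\Bigr).$$
Here $\gamma,\delta$ range over $\Sigma$-atoms with pairwise distinct variables, $x$ occurs in $\gamma$, $y$ occurs in $\delta$, and $q$ ranges over $Q$. This policy is static and independent of $k$.

Let $G$ be a nonempty simple graph. Choose constants $u_1,\dots,u_k$ of $M$ that do not occur in $\alpha$. Replace each $u_i$ by copies $(u_i,v)$, one for each vertex $v$ of $G$. Let $\pi$ map copies back to their originals and fix the other constants. Let $W$ consist of all facts over the resulting constants that $\pi$ maps into $M$. By (H), $W$ is consistent and $W=\mathsf{cl}(W)$.

Say that $(u_i,v)$ and $(u_j,w)$ *clash* if $i=j$ and $v\ne w$, or if $i\neq j$ and $vw$ is not an edge. No other constants clash. The ABox $\mathcal A$ extends $W$ by:

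- $\mathsf{Ok}(c,c')$ for all constants $c,c'$ of $W$ that do not clash;
- facts $D_q(z),E_1(z,c_1),\dots,E_r(z,c_r)$ with a new constant $z$, for each $q\in Q$ and each tuple $\vec c$ of constants of $W$ such that $q(\pi(\vec c))\notin F$.

By safety and (F), $\mathsf{cl}(\mathcal A)=\mathcal A$, and all MPVs lie within $W$. A set $S\subseteq W$ is a violation iff it mentions two clashing constants or entails some $q(\vec c)$ with $q(\pi(\vec c))\in F$.

If $S$ has no clash, then $\pi$ is injective on its constants. Such an $S$ is therefore a violation iff $\pi(S)$ triggers $F$. The same holds for its subsets, so $S$ is an MPV iff $\pi(S)$ is a minimal triggering set.

Let $S$ be an MPV containing $\alpha$. Then $S\setminus\{\alpha\}$ has no clash, and the constants of $\alpha$ clash with nothing. So $S$ has no clash, and $\pi(S)$ mentions every $u_i$. The copies that occur in $S$ form a $k$-clique of $G$. Conversely, a $k$-clique lifts a minimal triggering set containing $\alpha$ to an MPV.

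By Lemmas 1(ii) and 2(2), $\alpha$ is thus MPV-entailed iff $G$ has no $k$-clique. The ABox is built in time $f(k)\,|G|^{O(1)}$ for a computable $f$. Up to renaming, there are finitely many choices for $\alpha$. If all these queries were in PTIME, Clique would be fixed-parameter tractable. □

A transitivity axiom makes a TBox such as $\{\mathrm{trans}(R)\}$ unbounded, since long paths are images of role facts. Nevertheless, transitive closure can be updated without recursion after one insertion [5]. This is the idea behind our last result.

**Theorem 3.** Every DL-Lite$_\mathcal R$ TBox extended with transitivity axioms has small witnesses. For these TBoxes, MPV-entailment of BUCQs under arbitrary policies is in PTIME in data complexity.

*Proof.* For a consistent ABox $X$, let $\mathsf{ch}(X)$ be its chase under the positive inclusions, in which every element of $\exists R$ receives its own new $R$-successor. This attaches a tree to each constant. The tree depends only on the basic concepts of the constant, and each of these arises from a single fact of $X$ that mentions the constant.

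Call a basic role transitive if its name is declared transitive. Obtain $U(X)$ from $\mathsf{ch}(X)$ by adding $R'(d,e)$ whenever a nonempty $R$-path leads from $d$ to $e$ for some transitive $R\sqsubseteq^*R'$. Such a path is also an $R'$-path. Hence no new basic concept memberships arise, and $U(X)$ satisfies the positive inclusions and the transitivity axioms. It maps homomorphically into every model of $\mathcal T\cup X$, so it also satisfies the disjointness axioms. Thus $X$ entails a BUCQ iff the query holds in $U(X)$. In particular, BUCQ entailment reduces to BCQ entailment.

Now let $N+\alpha$ be a minimal triggering subset of a closed ABox, with $\alpha\notin N$. Let it entail $f\in F$, where $f$ has $k$ atoms. By minimality, it contains only predicates of $\mathcal T$ and $f$. Fix a match of $f$ in $U(N+\alpha)$. Let $D$ consist of the constants of $\alpha$ and the roots of the trees into which the terms of $f$ are mapped. Then $|D|\le2k+2$.

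Let $N'$ contain all facts of $\mathsf{cl}(N)$ over $D$. For each $a\in D$ and each basic concept of $a$ in $\mathsf{ch}(N)$, let $N'$ also contain one fact of $N$ that gives rise to it. The size of $N'$ is bounded in terms of $\mathcal T$ and $k$. The trees rooted in $D$, and the edges between their roots, all survive in $\mathsf{ch}(N'+\alpha)$.

Consider an $R$-path of $\mathsf{ch}(N+\alpha)$, with $R$ transitive, that supports an atom of the match. Each of its excursions outside these trees starts at some $a\in D$ and ends at some $b\in D$. As $\alpha$ mentions only constants of $D$, the excursion lies in $\mathsf{ch}(N)$. By transitivity, $R(a,b)\in\mathsf{cl}(N)$. So this fact is in $N'$ and can replace the excursion.

The match therefore survives in $U(N'+\alpha)$, and $N'+\alpha$ triggers $F$. The set $N'\subseteq\mathsf{cl}(N)$ does not. Any minimal triggering subset of $N'+\alpha$ thus contains $\alpha$ and has bounded size. Theorem 2(1) completes the proof. □

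## 6 Conclusions

Among $\mathcal{ALCHI}$ TBoxes in normal form, the polynomial bound of [14] extends to the bounded TBoxes and, unless P = NP, to no others. Every other TBox lets the rounds of the MPV censor simulate adaptive calls to an NP or $\Sigma^p_2$ oracle. This settles the cases of $\mathcal{EL}$ and $\mathcal{RL}$. In a different direction, the bound does extend to DL-Lite$_\mathcal R$ with transitive roles.

Several questions remain. Normalization adds concept names to the closure and may change the MPV censor, so we do not claim the trichotomy for $\mathcal{ALCHI}$ TBoxes outside normal form. Our reductions use EDs with nontrivial heads, and the boundary for policies of denials alone may lie elsewhere. Finally, Example 2 calls for a sound variant of the MPV semantics. Any such variant that agrees with IGA on static policies is subject to the static lower bounds of Theorems 1 and 2.

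## References

1. M. Bienvenu, D. Figueira, P. Lafourcade. How hard is it to decide if a fact is relevant to a query? KR 2026. arXiv:2604.22422.
2. M. Bienvenu, C. Lutz, F. Wolter. First-order rewritability of atomic queries in Horn description logics. IJCAI 2013.
3. İ. İ. Ceylan, T. Lukasiewicz, E. Malizia, A. Vaicenavičius. Explanations for ontology-mediated query answering in description logics. ECAI 2020.
4. G. Cima, D. Lembo, L. Marconi, R. Rosati, D. F. Savo. Enhancing controlled query evaluation through epistemic policies. IJCAI 2024.
5. G. Dong, J. Su, R. Topor. Nonrecursive incremental evaluation of Datalog queries. Ann. Math. Artif. Intell. 14, 1995.
6. H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. IEEE Trans. Softw. Eng. 2(3), 1976.
7. B. Glimm, C. Lutz, I. Horrocks, U. Sattler. Conjunctive query answering for the description logic SHIQ. J. Artif. Intell. Res. 31, 2008.
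8. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM 54(1), 2007.
9. M. W. Krentel. The complexity of optimization problems. J. Comput. Syst. Sci. 36(3), 1988.
10. M. W. Krentel. Generalizations of OptP to the polynomial hierarchy. Theor. Comput. Sci. 97(2), 1992.
11. B. Larose, C. Loten, C. Tardif. A characterisation of first-order constraint satisfaction problems. Log. Methods Comput. Sci. 3(4), 2007.
12. D. Lembo, R. Rosati, D. F. Savo. Revisiting controlled query evaluation in description logics. IJCAI 2019.
13. C. Lutz, F. Wolter. The data complexity of description logic ontologies. Log. Methods Comput. Sci. 13(4), 2017.
14. L. Marconi, D. Rieti, R. Rosati. Tractable query answering under epistemic confidentiality policies in DL ontologies (extended version). arXiv:2607.16715, version of July 2026.
15. A. Schaerf. On the complexity of the instance checking problem in concept languages with existential quantification. J. Intell. Inf. Syst. 2(3), 1993.
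16. S. Staworko, J. Chomicki. Consistent query answers in the presence of universal constraints. Inf. Syst. 35(1), 2010.
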